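# Stabilization by Withholding Packets in Hold-Input NCSs with Input Delay and Markovian Packet Losses: Weakly Unstable Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Should a controller ever withhold a packet that costs nothing to send? We study this question for a networked control system with a hold-input actuator, input delay, and two-state Markovian losses with positive transition probabilities. The unstable poles are simple, have fixed angles, and lie at distance of order $\varepsilon$ from the unit circle. For small $\varepsilon$, an index defined by linear matrix inequalities decides mean-square stabilizability up to a constant factor, over all nonlinear controllers and adaptive schedules. For unstable poles of equal modulus, we then study the ratio of the largest stabilizable delays with and without silence as $\varepsilon\to0$. For one complex pair, the ratio is asymptotically at least $3/2$. It tends to $3/2$ for almost every pole angle, and to $3$ if the angle is a rational multiple of $2\pi$. For generic plants with $r$ complex pairs and $m$ inputs, it tends to $3/2$ if $m\ge 2r-1$ and to $1$ otherwise.

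## 1. Introduction

In a networked control system (NCS), commands reach the actuator late and some never arrive. An actuator that receives nothing usually applies zero (zero-input) or repeats its last value (hold-input).

For the zero-input strategy without delay, Elia [3] found the critical probability of independent losses for single-input plants. Tan, Li and Zhang [13] treated delay together with independent losses, and Li, Han and Zhang [6] treated delay with Markovian losses. Schenato [11] compared the two strategies under static feedback and showed that neither dominates. Zacchia Lun, Smarra and D'Innocenzo [14] solved the linear quadratic problem for a scaled hold over finite-state Markov channels. Our starting point is the work of Li, Li and Zhang [7], who gave Riccati-type conditions for stabilizing the hold-input system with both delay and Markovian losses.

These works send a packet at every step, which seems harmless when transmission is free; compare the discussion of schedulers in [9]. The closest study of sparser transmission that we know is by Ishii [4]. For delay-free single-input plants with independent losses, he showed that transmitting every $N$th step lowers the critical loss probability to $\prod_{|\lambda_i|>1}|\lambda_i|^{-2N}$, and that a class of generalized holds cannot improve this bound. Sending less often is known to help when it makes delivery more reliable [2], or when an update occupies a server [12]. Neither effect is present here, because our channel does not depend on the schedule.

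We show that silence can nevertheless help in the model of [7]. Under delay, the controller does not know which value the actuator holds, so no numerical command means "keep the current value". Silence means exactly that. It lets the controller postpone the repair of a lost command until an oscillating mode has returned to the same phase.

Our results concern plants whose unstable poles are simple and approach the unit circle at fixed angles. First, we give a stabilizability criterion that is tight up to a constant factor, for any number of inputs. Necessity covers all causal controllers and schedules, while sufficiency uses a linear periodic controller. Second, for unstable poles of equal modulus and either one input or one complex pair, we find the leading term of the delay margin. It is governed by rational approximation of the pole angles. Finally, for generic plants with several pairs of equal modulus, we find how many inputs are needed for silence to improve that term. To our knowledge, this effect has not been reported before.

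Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

*Notation:* $Y'$ and $Y^*$ are the transpose and conjugate transpose, and $Y\ge0$ means positive semi-definite. For $\phi\in(\mathbb R/\mathbb Z)^n$, $\|\phi\|$ is the largest distance of a coordinate from $\mathbb Z$. The $\sigma$-field $\mathcal F_k$ is generated by $\theta_0,\dots,\theta_k$ and is trivial for $k<0$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## 2. Problem Statement and Preliminaries

Consider the system
$$x_{k+1}=Ax_k+Bh_k,\qquad h_k=h_{k-1}+\delta_k\theta_k(v_k-h_{k-1}),\qquad k\ge0.\tag{1}$$
Here $h_k\in\mathbb R^m$ is the applied input and $v_k$ is the command due at time $k$. The decision $\delta_k\in\{0,1\}$ says whether that command was sent. The channel state $\theta_k\in\{0,1\}$ is a Markov chain with transition probabilities $\xi_{ij}$. The initial data are $x_0$, $h_{-1}$, $\theta_{-1}$ and the packets $v_0,\dots,v_{d-1}$ already sent.

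A controller is *admissible* if $(\delta_k,v_k)$ is $\mathcal F_{k-d-1}$-measurable. It is *persistent* if, in addition, $\delta_k\equiv1$. The system is *stabilizable* in a class of controllers if, for all initial data, some controller in the class gives $\mathbb E(|x_k|^2+|h_k|^2)\to0$. Let $D_s$ be the largest delay $d$ for which (1) is stabilizable by admissible controllers, and let $D_p$ be the largest for persistent controllers.

**Remark 1** For $\delta_k\equiv1$, system (1) is the augmented system of [7], with $v_k=u^c_{k-d}$, $h_k=u^a_{k-d}$ and the same information pattern. The delay is known, but the fate of the preceding $d$ packets is unknown when a command is chosen.

**Problem 1** Determine when (1) is stabilizable if silence is allowed, and compare $D_s$ with $D_p$.

**Remark 2** The problem needs hold, delay and loss together. Under zero-input, silence is the same as sending $0$. If $d=0$, or if no packet is ever lost, the controller knows $h_{k-1}$, and silence is the same as sending that value.

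**Assumption 1** $\xi:=\min_{i,j}\xi_{ij}>0$.

**Assumption 2** Distinct pairs $(\alpha_i,\phi_i)\in(0,\infty)\times\mathbb R/\mathbb Z$, $i=1,\dots,n$, are fixed. For a parameter $\varepsilon\in(0,1]$, the real matrix $A$ has the simple eigenvalues
$$\lambda_i=\exp(\varepsilon\alpha_i+2\pi\mathrm i\phi_i),\qquad i=1,\dots,n,$$
and its other eigenvalues lie in the open unit disc. The pair $(A,B)$ is stabilizable.

Throughout, $c$ and $C$ denote positive constants that depend only on $\xi$ and the pairs $(\alpha_i,\phi_i)$. Their values may change from line to line.

Choose left eigenvectors $\ell_iA=\lambda_i\ell_i$, real for real eigenvalues and conjugate for conjugate ones. Put
$$b_i=\ell_iB\ne0,\qquad x^i_k=(\lambda_i-1)\ell_ix_k,\qquad s^i_k=x^i_k+b_ih_{k-1}.$$
Then (1) gives
$$x^i_{k+1}=\lambda_ix^i_k+(\lambda_i-1)b_ih_k,\tag{2}$$
$$s^i_{k+1}=\lambda_i\big(s^i_k+b_i(h_k-h_{k-1})\big).\tag{3}$$
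Let $L=\lceil1/\varepsilon\rceil$. Since $|\lambda_i|=e^{\varepsilon\alpha_i}$, we have
$$c\min\{\varepsilon N,1\}\le|1-\lambda_i^{-N}|\le2,\qquad N\ge1.\tag{4}$$

## 3. Main Results

We first give the stabilizability criterion and then derive the delay margins from it.

### 3.1 Stabilizability with and without Silence

For $1\le N\le L$, define
$$W_i(N)=\varepsilon N\,|\lambda_i|^{2d}\,|1-\lambda_i^{-N}|^2 .$$
For $\mathcal N\subset\{1,\dots,L\}$, consider the following inequalities in real symmetric $m\times m$ matrices $U_N\ge0$:
$$\sum_{N\in\mathcal N}\big(W_i(N)-\rho\big)\,b_iU_Nb_i^*<0,\qquad i=1,\dots,n.\tag{5}$$
Let $\rho_s(d)$ be the infimum of the $\rho$ for which (5) is feasible with $\mathcal N=\{1,\dots,L\}$. For $\mathcal N=\{1\}$, the infimum is $\rho_p(d)=\max_iW_i(1)$.

**Theorem 1** Under Assumptions 1 and 2, there are $\varepsilon_0,c_0,C_0>0$, depending only on $\xi$ and the pairs $(\alpha_i,\phi_i)$, such that the following hold for all $\varepsilon\le\varepsilon_0$ and $d\ge0$.

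(a) If $\rho_s(d)>C_0$, there are initial data for which every admissible controller gives $\sup_k\mathbb E(|x_k|^2+|h_k|^2)=\infty$.

(b) If $\rho_s(d)<c_0$, a linear periodic state feedback with a fixed periodic schedule makes $\mathbb E(|x_k|^2+|h_k|^2)$ decay exponentially for all initial data.

Both statements also hold for persistent controllers, with $\rho_p$ in place of $\rho_s$.

*Proof.* See Appendices A and B.

**Remark 3** The quantity $W_i(N)$ has a simple meaning. By (3), a change of input that arrives $N$ steps late has its effect on mode $i$ multiplied by $\lambda_i^{-N}$. Spreading a correction over $1/(\varepsilon N)$ packets, sent $N$ steps apart, leaves a relative variance of order $\varepsilon N|1-\lambda_i^{-N}|^2$. This variance grows by $|\lambda_i|^{2d}$ before feedback can act on it.

**Remark 4** Good spacings have $\lambda_i^N$ close to $1$. They are therefore close to the pathological sampling periods of Kalman, Ho and Narendra [5], at which a single-input plant loses controllability. The controller in (b) avoids that loss by using several mutually shifted grids with the same spacing.

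### 3.2 The Gain in Delay Margin

We now consider a family of plants, one for each small $\varepsilon$, whose unstable poles have the common modulus $e^\varepsilon$. For $\phi=(\phi_1,\dots,\phi_n)$, define
$$K_\phi(\varepsilon)=\min_{1\le N\le L}\varepsilon N\big(\varepsilon^2N^2+\|N\phi\|^2\big).$$
Let $\nu(\phi)\in(0,\infty]$ be the supremum of the $\kappa$ such that $\|N\phi\|\le N^{-\kappa}$ for infinitely many $N$. This is the usual exponent of simultaneous approximation.

**Theorem 2** Let Assumptions 1 and 2 hold with all $\alpha_i=1$ and $\phi\ne0$, and let $\varepsilon\to0$.

(a) For any number of inputs,
$$D_p=\frac1{2\varepsilon}\ln\frac1\varepsilon+O(1/\varepsilon),\qquad \limsup\frac{D_s}{D_p}\le3 .$$
If all $\phi_i$ are rational, then $D_s/D_p\to3$.

(b) If $m=1$, or if the unstable poles form one complex pair, then
$$D_s=\frac1{2\varepsilon}\ln\frac1{K_\phi(\varepsilon)}+O(1/\varepsilon),\qquad
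\limsup\frac{D_s}{D_p}=\max\Big\{1,\frac{3\nu(\phi)}{1+\nu(\phi)}\Big\}.$$
The last fraction is read as $3$ when $\nu(\phi)=\infty$.

(c) If the unstable poles form one complex pair, then $\liminf D_s/D_p\ge3/2$. Moreover, $D_s/D_p\to3/2$ for almost every $\phi_1$, and for every irrational algebraic $\phi_1$.

**Theorem 3** Let Assumptions 1 and 2 hold, with unstable poles forming $r$ complex pairs $e^{\varepsilon\pm2\pi\mathrm i\phi_j}$, $j=1,\dots,r$. Suppose that $b_1,\dots,b_r$, one for each pair, do not depend on $\varepsilon$. Suppose also that any $\min\{m,2r\}$ of the $2r$ vectors $\operatorname{Re}b_j$, $\operatorname{Im}b_j$ are linearly independent. Then, for almost every $(\phi_1,\dots,\phi_r)$,
$$\lim_{\varepsilon\to0}\frac{D_s}{D_p}=\begin{cases}3/2,& m\ge2r-1,\\ 1,& m\le2r-2.\end{cases}$$

*Proof of Theorems 2 and 3.* See Appendix C.

**Remark 5** The transition probabilities affect only the $O(1/\varepsilon)$ terms. The same is true of nonlinear feedback, adaptive scheduling and acknowledgments, since Theorem 1(a) allows all three and Theorem 1(b) uses none.

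## 4. Numerical Examples

**Example 1** The effect also occurs far from the limit $\varepsilon\to0$. Take $A=-2$, $B=-3$, $d=1$, and independent losses with probability $1/20$.

For a persistent controller, put $s_k=x_k+h_{k-1}$ and $e_k=v_k-h_{k-1}$. Then
$$s_{k+1}=-2(s_k+\theta_ke_k),\qquad e_{k+1}=(v_{k+1}-h_{k-1})-\theta_ke_k,$$
where $v_{k+1}-h_{k-1}$ is $\mathcal F_{k-1}$-measurable. Let $V_k=s_k^2+4(e_k+\tfrac34s_k)^2$. Bounding the conditional second moment of $e_{k+1}+\tfrac34s_{k+1}$ below by its conditional variance gives
$$\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\ge4s_k^2+7.6s_ke_k+4.9875e_k^2\ge1.05V_k .$$
The last step holds because $0.5875s^2+1.3se+0.7875e^2\ge0$. Since $\mathbb E(h_k-h_{k-1})^2=0.95\,\mathbb Ee_k^2$, no persistent controller stabilizes the plant.

Now stay silent at odd $k$, and send $v_k=-\frac{19}{18}x_k$ at even $k\ge2$. This is admissible, because silence at $k-1$ makes $x_k$ measurable with respect to $\mathcal F_{k-2}$. If consecutive deliveries occur at $k\ge2$ and $k+2J$, then
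$$x_{k+2J}=\frac{19-4^J}{18}\,x_k .$$
The variable $J$ is geometric, with $\mathbb E4^J=4.75$ and $\mathbb E16^J=76$. Hence the second moment is multiplied by $19/24$ at each delivery. The expected energy between deliveries is a finite multiple of $x_k^2$, so $\sum_k\mathbb E(x_k^2+h_k^2)<\infty$. Withholding half of the packets thus makes this plant stabilizable.

**Example 2** Take one complex pair with $\alpha_1=1$, $\varepsilon=10^{-6}$ and $\phi_1=(3-\sqrt5)/2$. Then $\rho_p(0)\approx3.5\times10^{-6}$, whereas $\rho_s(0)=\min_NW_1(N)\approx9.0\times10^{-9}$. The best spacing is the Fibonacci number $N=987$.

## 5. Conclusion

With a hold-input actuator, delay and packet loss, silence is a control action that commands cannot reproduce. For simple, weakly unstable poles with fixed angles, we characterized stabilizability up to a constant factor. For poles of equal modulus, silence can multiply the delay margin by up to three asymptotically, depending on the arithmetic of the angles and on the number of inputs. The constants in Theorem 1 are not sharp, and an exact criterion for a fixed plant remains open.

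## Appendix A. Proof of Theorem 1(a)

Choose initial data with $s_0^i\ne0$ for all $i$. Suppose that an admissible controller keeps $\mathbb E(|x_k|^2+|h_k|^2)$ bounded. We show that $\rho_s\le C$, and that $\rho_p\le C$ if the controller is persistent. If $d<2L$, then $\rho_s\le\rho_p\le C$ directly. So let $d\ge2L$.

Call $t$ a *transmission time* if $\delta_t=1$. Put
$$e_t=\delta_t(v_t-h_{t-1}),\qquad N_t=\min\big(\{L\}\cup\{N\ge1:\delta_{t+N}=1\}\big).$$
Then $e_t$ is $\mathcal F_{t-1}$-measurable and $h_t-h_{t-1}=\theta_te_t$. Hence $\mathbb E|e_t|^2\le\xi^{-1}\mathbb E|h_t-h_{t-1}|^2$ is bounded.

Fix $\gamma\in(0,1)$ with $\gamma^d\ge1/2$ and $\gamma\ge|\lambda_i|^{-1/2}$ for all $i$. Define
$$U_N=\frac1N\sum_{t\ge0}\gamma^t\,\mathbb E\big[\mathbf 1_{\{N_t=N\}}e_te_t'\big],\qquad S_i=\sum_{k\ge0}\gamma^k\,\mathbb E|s^i_k|^2 .$$
These are finite, and $S_i>0$. We shall prove
$$c\sum_{N=1}^LW_i(N)\,b_iU_Nb_i^*\ \le\ \varepsilon^2S_i\ \le\ C\sum_{N=1}^Lb_iU_Nb_i^*.\tag{6}$$
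This gives (5) for every $\rho>C/c$. For a persistent controller only $U_1$ is nonzero, so both claims follow. In the two steps below we drop the index $i$ and put $a=|\lambda|$.

*Step 1: the upper bound in (6).* Since $\lambda^{-k}s_k\to0$ in mean square, (3) gives
$$s_k=-\sum_{t\ge k}\lambda^{k-t}\theta_t\,be_t .$$
The intervals $[t,t+N_t)$ belonging to different transmission times are disjoint. Therefore
$$\sum_{t\ge k}\delta_tN_ta^{k-t}\le a^L\sum_{t\ge k}a^{k-t}\le C/\varepsilon .$$
By the Cauchy–Schwarz inequality,
$$|s_k|^2\le\frac C\varepsilon\sum_{t\ge k}a^{k-t}\frac{|be_t|^2}{N_t}.$$
Multiply by $\gamma^k$, take expectations and sum over $k$. The bound follows from
$$\sum_{k\le t}\gamma^ka^{k-t}\le\frac{\gamma^t}{1-a^{-1/2}}\le\frac{C\gamma^t}{\varepsilon}.$$

*Step 2: the lower bound in (6).* Fix $k>-L$, put $\bar k=k+d$, and condition on $\mathcal F_{k-1}$. This fixes $(\delta_t,v_t)$ for all $t\le\bar k$. Consider the martingale $Z_t=\mathbb E[s_{\bar k}\mid\mathcal F_t]$, and let $t$ be a transmission time with $\max\{k,0\}\le t<k+L$.

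Suppose first that the next transmission time $t'$ satisfies $t'<\bar k$. On the event $\{\theta_{t'}=1\}$, the input changes by $\theta_te_t$ at time $t$ and by $v_{t'}-h_{t-1}-\theta_te_t$ at time $t'$. After that, the held value is $v_{t'}$ and the channel state is $1$, whatever happened in between. By (3) and the Markov property, on this event
$$Z_{t'}=\Psi+\theta_t\,\lambda^{\bar k-t}q_t\,be_t,\qquad q_t=1-\lambda^{-(t'-t)},$$
where $\Psi$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, each of the events $\{\theta_t=0,\theta_{t'}=1\}$ and $\{\theta_t=1,\theta_{t'}=1\}$ has probability at least $\xi^2$. Using $|z_0-z|^2+|z_1-z|^2\ge|z_0-z_1|^2/2$, we obtain
$$\mathbb E\big[|Z_{t'}-Z_{t-1}|^2\mid\mathcal F_{t-1}\big]\ge\tfrac12\xi^2a^{2(\bar k-t)}|q_t|^2|be_t|^2 .\tag{7}$$

If there is no transmission time in $(t,\bar k)$, then $Z_t=\lambda^{\bar k-t}(s_t+\theta_tbe_t)$. In that case (7) holds with $t'=t$ and $q_t=1$.

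In both cases $|q_t|\ge c|1-\lambda^{-N_t}|$. Indeed, either $t'-t=N_t$, or $|q_t|\ge c$ by (4). Also $a^{2(\bar k-t)}\ge ca^{2d}$. Each time belongs to at most two of the intervals $[t,t']$. Orthogonality of the martingale increments therefore gives
$$\mathbb E|s_{k+d}|^2\ge c\,a^{2d}\sum_{t=\max\{k,0\}}^{k+L-1}\mathbb E\big[|1-\lambda^{-N_t}|^2|be_t|^2\big].$$
Multiply by $\gamma^{k+d}$, which is at least $\gamma^t/2$ for each $t$ in the sum, and add over $k>-L$. Each $t\ge0$ occurs exactly $L\ge1/\varepsilon$ times. Since $a^{2d}|1-\lambda^{-N}|^2=W(N)/(\varepsilon N)$, the lower bound follows. ∎

## Appendix B. Proof of Theorem 1(b)

Let $(\pi_0,\pi_1)$ be the stationary distribution, and put $\mu=\xi_{00}+\xi_{11}-1$ and $\beta=1-\xi$. Then $|\mu|\le1-2\xi$. The numbers $\pi_0,\pi_1$ and all $N$-step transition probabilities, $N\ge1$, lie in $[\xi,\beta]$. The $N$-step probability from $0$ to $0$ is $p_N=\pi_0+\pi_1\mu^N$.

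**Lemma 1** Let the chain be stationary, let $N\ge1$, and put $R_k=\min\{j\ge0:\theta_{(k+j)N}=1\}$. For $|z|\le1$ and any finite complex sequence $(g_k)$,
$$|\mathbb Ez^{R_0}|\ge\xi^2,\qquad \mathbb E\Big|\sum_kg_k\big(z^{R_k}-\mathbb Ez^{R_0}\big)\Big|^2\le C|1-z|^2\sum_k|g_k|^2 .$$

*Proof.* The first bound follows from
$$\mathbb Ez^{R_0}=\pi_1+\pi_0\frac{(1-p_N)z}{1-p_Nz}=\pi_1\frac{1-\mu^Nz}{1-p_Nz}.$$
For the second, write
$$z^{R_k}=1+(z-1)\sum_{j\ge0}z^jI_{k,j},\qquad I_{k,j}=\mathbf 1_{\{R_k>j\}}.$$
We have $\mathbb EI_{k,j}\le\beta^j$. For $|k-l|>j$, the Markov property gives $|\operatorname{Cov}(I_{k,j},I_{l,j})|\le\beta^j|\mu|^{|k-l|-j}$. For $|k-l|\le j$, the covariance is at most $\beta^j$ in modulus. Hence the variance of $\sum_kg_kI_{k,j}$ is at most
$$\beta^j(2j+1+\xi^{-1})\sum_k|g_k|^2 .$$
Minkowski's inequality, applied to the sum over $j$, completes the proof. ∎

Put $\lambda_0=1$ and $(\alpha_0,\phi_0)=(0,0)$. Let $\chi_i(N)=\mathbb E\lambda_i^{-NR_0}$, computed under the stationary law. Call a vector $(\eta_0,\dots,\eta_n)$ *symmetric* if $\eta_j=\bar\eta_i$ whenever $\lambda_j=\bar\lambda_i$.

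**Lemma 2** There is an integer $T$ with $4L\le T\le C/\varepsilon$ and the following property. Let $1\le N\le L$ and $M=\lceil L/N\rceil$. For every symmetric $\eta$ there are real numbers $g_{l,k}$, depending real-linearly on $\eta$, such that $|g_{l,k}|\le C|\eta|/M$ and
$$\chi_i(N)\sum_{l=0}^n\sum_{k=0}^{M-1}g_{l,k}\,\lambda_i^{-(lT+kN)}=\eta_i,\qquad i=0,\dots,n.\tag{8}$$

*Proof.* We first find one sequence that excites every mode. For $w\in\mathbb R^M$, let $P_i(w)=\sum_{k=0}^{M-1}w_k\lambda_i^{-kN}$. Since $kN<1/\varepsilon$, each $|\lambda_i^{-kN}|$ is at least $e^{-\alpha_i}$. Matching the signs of either the real or the imaginary parts gives a vector $w^i$ with entries $\pm1/M$ and $|P_i(w^i)|\ge e^{-\alpha_i}/2$.

Take $w=\sum_{i=0}^nt_iw^i$, with the $t_i$ independent and uniform on $[-1,1]$. For each $i$, conditioning on the other coefficients shows that $|P_i(w)|<|P_i(w^i)|/(n+2)$ has probability at most $1/(n+2)$. So some $w$ has $|P_i(w)|\ge c$ for all $i$, and $|w_k|\le(n+1)/M$.

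Next we choose $T$. Let $\sigma$ be the least nonzero value of $\|\phi_i-\phi_j\|$, $0\le i,j\le n$, or $1$ if there is none. Put $Q=\lceil4/\sigma\rceil$. Dirichlet's theorem [1] states that for every $\psi\in\mathbb R^n$ there is an integer $1\le q\le Q^n$ with $\|q\psi\|\le1/Q$. Apply it to $\psi=4L\phi$ and put $T=4Lq+1$.

Then $4\le\varepsilon T\le C$, so the numbers $\lambda_i^{-T}$ have moduli in $[c,1]$. If $\phi_i\ne\phi_j$, then $\|T(\phi_i-\phi_j)\|\ge\sigma/2$. If $\phi_i=\phi_j$ and $i\neq j$, then $\alpha_i\ne\alpha_j$, and the moduli differ by at least $c$. Thus the numbers $\lambda_i^{-T}$ are separated by a constant, and the Vandermonde matrix $(\lambda_i^{-lT})_{i,l=0}^n$ has an inverse of norm at most $C$.

Solve
$$\sum_{l=0}^na_l\lambda_i^{-lT}=\frac{\eta_i}{\chi_i(N)P_i(w)},\qquad i=0,\dots,n.$$
The solution is real, by symmetry and uniqueness. Lemma 1 gives $|a_l|\le C|\eta|$. Take $g_{l,k}=a_lw_k$. ∎

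We now prove the theorem. Let (5) hold with $\rho=c_0\le1$, for either choice of $\mathcal N$. The constants $C$ below do not depend on $c_0$.

*Step 1: spacings and input directions.* Write each $U_N$ as a sum of matrices $uu'$. By Carathéodory's theorem for cones in $\mathbb R^n$, there are at most $n$ pairs $(N^l,u^l)\in\mathcal N\times\mathbb R^m$ such that
$$\sum_l\big(W_i(N^l)-c_0\big)|b_iu^l|^2<0\qquad\text{for all }i.$$
Put $X_i=\sum_l|b_iu^l|^2>0$. For each $j$, let $(N_j,u_j)$ be one of these pairs that maximizes $|b_ju^l|$. Then, for all $i,j$,
$$|b_ju_j|^2\ge X_j/n,\qquad |b_iu_j|^2\le X_i,\qquad W_i(N_j)|b_iu_j|^2\le c_0X_i.\tag{9}$$
In particular $W_j(N_j)\le n$. Together with (4), this gives
$$|\lambda_j|^{2d}\le C\varepsilon^{-3}.\tag{10}$$

*Step 2: the controller.* From time $d$ on, divide time into cycles of length $d+T_1$, where $T_1=n(n+1)T+L\le C/\varepsilon$. Within a cycle, relabel time as $-d\le t<T_1$. Let $\mathcal G$ be the $\sigma$-field of channel states before the cycle. The quantities
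$$y_i=\lambda_i^dx^i_{-d},\qquad h^-=h_{-d-1},\qquad Y=\sum_i\frac{|y_i|^2}{X_i},\qquad H=\sum_i\frac{|b_ih^-|^2}{X_i}$$
are $\mathcal G$-measurable. The commands for $t<0$ are zero. Those for $t\ge0$ will depend only on $y$, so they are admissible.

For $j=1,\dots,n$, put
$$o_j=(j-1)(n+1)T,\qquad M_j=\lceil L/N_j\rceil,\qquad \zeta_j=-\frac{\lambda_j^{o_j}y_j}{2b_ju_j}.$$
Let $\eta^j$ have the entry $\zeta_j$ at index $j$, the entry $\bar\zeta_j$ at the index of $\bar\lambda_j$, and zeros elsewhere. If the two indices coincide, add the entries. By (9) and conjugate symmetry,
$$|\eta^j|^2\le CY,\qquad \sum_{j=1}^nb_iu_j\,\lambda_i^{-o_j}\eta^j_i=-y_i,\quad i=1,\dots,n.\tag{11}$$

Lemma 2, applied to $N_j$ and $\eta^j$, gives numbers $g^j_{l,k}$. Define
$$f_t=g^j_{l,k}u_j\qquad\text{at }t=t^j_{l,k}:=o_j+lT+kN_j,\quad 0\le l\le n,\quad 0\le k<M_j,$$
and $f_t=0$ at all other times. The command is $v_t=\sum_{t'\le t}f_{t'}$.

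*Block* $(j,l)$ is the interval of length $2M_jN_j$ starting at $o_j+lT$. The blocks are disjoint, because $2M_jN_j<4L\le T$. Inside a block, transmit only at its first time and at every $N_j$th time after that. Outside the blocks, always transmit. If $\mathcal N=\{1\}$, this controller is persistent.

Since $\eta^j_0=0$, (8) gives $\sum_{l,k}g^j_{l,k}=0$ for each $j$. Hence every command has the form $a\,u_j$ for some $j$, with $|a|^2\le CY$. The last $L$ commands of the cycle are zero.

*Step 3: the error after one cycle.* Let $\tau(t)$ be the first delivery time not earlier than $t$, truncated at $T_1$. The hold law gives
$$h_t=h^-\mathbf 1_{\{t<\tau(-d)\}}+\sum_{t'}f_{t'}\mathbf 1_{\{\tau(t')\le t\}} .$$
Insert this into (2) and sum the telescoping series. Using $\sum_tf_t=0$, and then (8) and (11), we obtain
$$\begin{aligned}\lambda_i^{-T_1}x^i_{T_1}&=y_i+\big(\lambda_i^d-\lambda_i^{-\tau(-d)}\big)b_ih^-+\sum_t\lambda_i^{-\tau(t)}b_if_t\\&=\big(\lambda_i^d-\lambda_i^{-\tau(-d)}\big)b_ih^-+\sum_{j,l}b_iu_j\,\Delta_i^{j,l},\end{aligned}\tag{12}$$
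where
$$\Delta_i^{j,l}=\sum_{k=0}^{M_j-1}g^j_{l,k}\Big(\lambda_i^{-\tau(t^j_{l,k})}-\chi_i(N_j)\lambda_i^{-t^j_{l,k}}\Big).$$

Fix $y$, and suppose for the moment that $(\theta_t)_{t\ge0}$ is stationary. In $\Delta_i^{j,l}$, replace each $\tau(t)$ by the first time in $\{t,t+N_j,t+2N_j,\dots\}$ at which $\theta=1$. By Lemma 1, the modified sum has second moment at most $CY|1-\lambda_i^{-N_j}|^2/M_j$.

The replacement changes nothing unless the last $M_j$ packets of the block are all lost. That event has probability at most $\beta^{M_j}\le CM_j^{-3}$, and on it the change is at most $C\sqrt Y$. Since $1/M_j\le\varepsilon N_j\le2$, (4) shows that this contribution obeys the same bound.

Finally, the law of $(\theta_t)_{t\ge0}$ given $\mathcal G$ is at most $\xi^{-1}$ times the stationary law. Hence
$$\mathbb E\big[|\Delta_i^{j,l}|^2\mid\mathcal G\big]\le C\varepsilon N_j|1-\lambda_i^{-N_j}|^2\,Y.\tag{13}$$

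*Step 4: contraction.* The next cycle starts with $y_i^+=\lambda_i^dx^i_{T_1}$ and $h^+=h_{T_1-1}$. Define $Y^+$ and $H^+$ from these as before. By (9), (10), (12) and (13),
$$\mathbb E[Y^+\mid\mathcal G]\le Cc_0Y+C\varepsilon^{-6}H.$$
We have $h^+=0$ unless the last $L$ packets are all lost. In that case $h^+$ is either $h^-$ or one of the commands. Thus (9) gives
$$\mathbb E[H^+\mid\mathcal G]\le\beta^L(H+CY).$$
Put $V=Y+\varepsilon^{-7}H$. Then
$$\mathbb E[V^+\mid\mathcal G]\le C\big(c_0+\varepsilon^{-7}\beta^L\big)Y+\big(C\varepsilon+\beta^L\big)\varepsilon^{-7}H\le V/2,$$
provided that $c_0$ and $\varepsilon_0$ are small enough. So $\mathbb EY$ decays geometrically over the cycles.

Let $C'$ denote a constant that may also depend on the plant and the controller. The argument for $H^+$ gives $\mathbb E[|h^+|^2\mid\mathcal G]\le\beta^L(|h^-|^2+C'Y)$, so $\mathbb E|h^-|^2$ decays geometrically too. Within a cycle, $|h_t|^2$ and $|x^i_t|^2$ are at most $C'(Y+|h^-|^2)$. The remaining modes form a stable linear system driven by $h_t$, and so they also decay exponentially in mean square. ∎

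## Appendix C. Proofs of Theorems 2 and 3

Since all $\alpha_i=1$, both indices satisfy $\rho(d)=e^{2\varepsilon d}\rho(0)$. In this appendix, $\rho_s$, $\rho_p$ and $W_i$ are evaluated at $d=0$. For $N\le L$,
$$|1-\lambda_i^{-N}|^2=(1-e^{-\varepsilon N})^2+4e^{-\varepsilon N}\sin^2(\pi N\phi_i)\asymp\varepsilon^2N^2+\|N\phi_i\|^2 .$$
Hence $\rho_p\asymp\varepsilon$, because $\phi\ne0$. Also $\min_N\max_iW_i(N)\asymp K_\phi(\varepsilon)$. Directly from (5),
$$c\varepsilon^3\le\max_i\min_NW_i(N)\le\rho_s\le\min_N\max_iW_i(N)\le\rho_p.\tag{14}$$
The third inequality is obtained by taking one $U_N$ equal to $I$ and the others zero.

For small $\varepsilon$, both indices are below $c_0$. Theorem 1 then gives
$$D_\bullet=\frac1{2\varepsilon}\ln\frac1{\rho_\bullet}+O(1/\varepsilon)\quad(\bullet=s,p),\qquad \frac{D_s}{D_p}=\frac{\ln\rho_s}{\ln\varepsilon}+o(1).\tag{15}$$

*Proof of Theorem 2.* (a) The first two claims follow from (14) and (15). If $\phi$ is rational, take $N$ to be a common denominator of its coordinates. This gives $\rho_s\asymp\varepsilon^3$.

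(b) For one complex pair we have $W_1=W_2$, so (14) gives $\rho_s=\min_NW_1(N)$. For $m=1$, divide the $i$th inequality of (5) by $|b_i|^2$ and sum over $i$. Some $N$ then satisfies $\sum_iW_i(N)<n\rho$. In both cases $\rho_s\asymp K_\phi(\varepsilon)$, which gives the formula for $D_s$.

Let $0<\kappa<\nu(\phi)$. There are infinitely many $N$ with $\|N\phi\|\le N^{-\kappa}$. At $\varepsilon=N^{-1-\kappa}$, each of them gives $K_\phi(\varepsilon)\le2\varepsilon^{3\kappa/(1+\kappa)}$. Together with (15) and $D_s\ge D_p$, this proves the lower bound on the upper limit.

For the upper bound, part (a) lets us assume $\nu(\phi)<\infty$. Let $\kappa>\max\{\nu(\phi),1/2\}$. Then $\|N\phi\|\ge c_\kappa N^{-\kappa}$ for all $N$, with some $c_\kappa>0$. Treating $N\ge\varepsilon^{-1/(1+\kappa)}$ and $N<\varepsilon^{-1/(1+\kappa)}$ separately, we get
$$K_\phi(\varepsilon)\ge\min_N\big(\varepsilon^3N^3+c_\kappa^2\varepsilon N^{1-2\kappa}\big)\ge\min\{1,c_\kappa^2\}\,\varepsilon^{3\kappa/(1+\kappa)}.\tag{16}$$
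Now use (15) and let $\kappa$ decrease to $\max\{\nu(\phi),1/2\}$.

(c) Put $Q=\lceil\varepsilon^{-1/2}\rceil\le L$. Dirichlet's theorem gives $N\le Q$ with $\|N\phi_1\|\le1/Q$. Thus $K_\phi(\varepsilon)\le C\varepsilon^{3/2}$ for every $\varepsilon$, which proves the first claim.

By the Borel–Cantelli lemma, almost every point of $(\mathbb R/\mathbb Z)^q$ has $\nu\le1/q$. Roth's theorem [10] states that $\nu=1$ for every real irrational algebraic number. The remaining claims follow from (b). ∎

*Proof of Theorem 3.* Here constants may also depend on the $b_j$. Outside a null set, $\nu(\phi_j)\le1$ and $\nu(\phi_j,\phi_{j'})\le1/2$ for all $j\ne j'$.

Let $m\ge2r-1$. By linear independence, for each $j$ there is a real vector $u_j$ with $b_ju_j\ne0$ and $b_iu_j=0$ for all other pairs $i$. Let $N_j$ minimize $W_j$, and put $U_N=\sum_{j:N_j=N}u_ju_j'$. Then (5) holds for every $\rho>\max_j\min_NW_j(N)$. By (14) and the proof of Theorem 2(c),
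$$\rho_s=\max_j\min_NW_j(N)=\varepsilon^{3/2+o(1)}.$$
Hence $D_s/D_p\to3/2$ by (15).

Let $m\le2r-2$. The real and imaginary parts of any $r-1$ of the $b_j$ span $\mathbb R^m$. So, for every real unit vector $u$, at least two of $|b_1u|,\dots,|b_ru|$ are nonzero. By compactness, the second largest is bounded below by a constant.

Suppose that (5) holds. Sum it over $i$ and decompose the $U_N$ into rank-one terms. This gives an $N$ and a unit vector $u$ such that
$$\sum_iW_i(N)|b_iu|^2<\rho\sum_i|b_iu|^2\le C\rho .$$
Hence $W_j(N)+W_{j'}(N)\le C\rho$ for two different pairs $j,j'$. By (16),
$$\rho_s\ge c\min_{j\ne j'}K_{(\phi_j,\phi_{j'})}(\varepsilon)\ge\varepsilon^{1+o(1)}.$$
Since also $\rho_s\le\rho_p\le C\varepsilon$, (15) gives $D_s/D_p\to1$. ∎
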